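\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}
\newenvironment{Proof}[1][Proof]{\noindent{\bfseries #1. }}{\hfill\rule{5.6pt}{6pt}\medskip\par}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lr}{\mathrm{L}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\En}{\mathcal{E}}

\title{Buried atoms in the determination of charge distributions: A sharp law for the conditioning of random spherical molecules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least-squares determination of $n$ point charges, at known positions $x_j$ in the unit ball of $\R^3$, from their potential on the unit sphere. The radii $|x_j|$ are arbitrary in $[n^{-2},1-n^{-2}]$, and the directions are independent and uniform. We prove that, with high probability and for all $j$, the factor by which errors on the potential can be amplified in the $j$-th charge is
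$$\exp\Big(\int_{|x_j|}^1\sqrt{N(t)}\,\frac{\dd t}{t}+O(n^{0.49})\Big),$$
where $N(t)$ counts the atoms of radius at most $t$. All the singular values are found with the same accuracy. When the atoms stay at a fixed distance from the sphere, this factor also gives the spread of the charges computed from random subsystems of $m$ equations with Gaussian noise, for $(1+\varepsilon)n\le m\le Cn$. For atoms uniformly distributed in a concentric ball, bounded charges and data of accuracy $e^{-s\sqrt n}$, we compute a critical radius. Outside it the charges are determined, and inside it no method can guarantee even their sign. The main tool is an inequality of Jensen type for harmonic functions that vanish at random points.
\end{abstract}

\section{Introduction}

Molecular force fields usually replace the electron density of a molecule by point charges on its nuclei. Following {\sc Cox} and {\sc Williams}~\cite{CW}, these charges are often fitted by least squares to the quantum-mechanical potential on a grid that surrounds the molecule. The procedure is unreliable for the atoms that lie far from the grid. The charges of these \emph{buried atoms} react strongly to small changes in the data, and may come out with the wrong sign.

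{\sc Bayly} {\em et al.}~\cite{RESP} stabilized the fit with penalty functions. {\sc Francl} {\em et al.}~\cite{Fr} traced the difficulty to the numerical rank deficiency of the least-squares matrix. {\sc Ivanov} {\em et al.}~\cite{ITT} related its singular values to multipole moments, in a model where the charges sit at quadrature nodes on a sphere. The statistical analysis of distributed multipoles (SADM) of {\sc Chipot} {\em et al.}~\cite{CAM} detects ill-determined charges by solving many random square subsystems and inspecting the spread of the solutions. {\sc Champagnat}, {\sc Chipot} and {\sc Faou}~\cite{CCF} extended this algorithm to rectangular subsystems, and bounded its variance by negative moments of the smallest singular value. They estimated these moments for matrices with independent Gaussian or sub-Gaussian entries. For the Coulomb matrix itself, the question that motivated these works remained open: how poorly is the charge of a given atom determined, and at which depth does an atom become buried?

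In mathematical terms, let $x_1,\dots,x_n$ be points of the open unit ball, let $\gamma_x(y)=|y-x|^{-1}$, and let $\sigma$ be the uniform probability measure on the unit sphere $S$. Given a potential $f$ on $S$, one minimizes
\begin{equation}\label{LS}
\R^n\ni q\mapsto\int_S\Big|f-\sum_{j=1}^nq_j\gamma_{x_j}\Big|^2\dd\sigma .
\end{equation}
We denote by $\kappa_j$ the norm of the linear form that maps $f\in\Lr^2(\sigma)$ to the $j$-th coordinate of the minimizer.

The estimates of which we are aware leave a wide gap. If the atoms lie in a fixed smaller ball, a count of spherical harmonics gives $\max_j\kappa_j\ge e^{c\sqrt n}$. This is a classical mechanism of instability, see {\sc Mandache}~\cite{Ma} and~\cite{KRS}. In the other direction, the stability theory of point sources~\cite{EH,EE} uses test functions that are polynomials in one complex variable and vanish at the projections of the other sources. Their degree is at least $n-1$, and for atoms that fill a ball the resulting bounds are at least exponential in $n$. Related questions for Fourier data are studied in~\cite{KN,DB}. The planar analogue of~\eqref{LS} can be treated with Blaschke products and Jensen's formula. In three dimensions there is no such factorization, since products of harmonic functions need not be harmonic.

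We close this gap for molecules whose atoms have arbitrary radii in $[n^{-2},1-n^{-2}]$ and independent uniform directions. The results are the following.
\begin{itemize}
\item We determine every $\log\kappa_j$, and the logarithm of every singular value of~\eqref{LS}, up to $n^{0.49}$ and with high probability (Theorem~\ref{main}). For atoms uniformly distributed in the concentric ball of radius $\varrho\le1$, the result reads
\begin{equation}\label{ball}
\log\kappa_j=\Big[\frac23\Big(1-\frac{|x_j|^{3/2}}{\varrho^{3/2}}\Big)+\log\frac1\varrho\Big]\sqrt n+O(n^{0.49}).
\end{equation}
\item When the radii are bounded away from $1$ and the data carry independent Gaussian errors, the same law gives the spread of the solutions in the algorithm of~\cite{CCF}, for subsystems with $(1+\varepsilon)n\le m\le Cn$ equations (Theorem~\ref{sub}). This includes the value $m=2n$ singled out there. For $m=n$ and $m=n+2$ we prove only the lower bound.
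\item For the uniform ball, bounded charges and data of accuracy $e^{-s\sqrt n}$, we locate the boundary between the charges that are determined and those that are not, whatever the fitting method (Theorem~\ref{depth}).
\end{itemize}

The proof first computes a Gram determinant, and then recovers the individual $\kappa_j$ by adding and removing atoms. The idea of differentiating the asymptotics of a determinant is familiar from the theory of Fekete points~\cite{BBW}. Our joint use of a chain rule, monotonicity and symmetry is modelled on the area theorem of coding theory, as used in~\cite{RM}.

\section{Mathematical setting}

\subsection{The least-squares problem}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $\Lr^2(\sigma)$, and we set $Vq=\sum_jq_j\gamma_{x_j}$. For distinct points the functions $\gamma_{x_j}$ are linearly independent. Indeed, a potential that vanishes on $S$ vanishes outside $S$, and then everywhere by analytic continuation. Let $(g_j)$ be the basis of their span that is dual to $(\gamma_{x_j})$. The minimizer of~\eqref{LS} has coordinates $\langle g_j,f\rangle$, so that
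\begin{equation}\label{kappa}
\kappa_j=\|g_j\|=\sup_{q\ne0}\frac{|q_j|}{\|Vq\|}
=\frac1{\operatorname{dist}\big(\gamma_{x_j},\operatorname{span}\{\gamma_{x_i}:i\ne j\}\big)} .
\end{equation}

\subsection{Random molecules}

Throughout, $n$ is a large integer and $I_n=[n^{-2},1-n^{-2}]$. A \emph{molecule} is a finite set $X$ of points $x_j=r_j\theta_j$, with $\theta_j\in S$ and $r_j\in I_n$, numbered so that $r_1\le r_2\le\cdots$. In a \emph{random molecule}, the radii are deterministic and the directions $\theta_j$ are independent with law $\sigma$.

An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $A$, it fails with probability $O_A(n^{-A})$, uniformly in the radii. Polynomially many such events hold simultaneously w.o.p. The symbol $O^*(b)$ denotes a quantity of absolute value at most $b(\log n)^C$, with $C$ an absolute constant. The positive constants $c$ and $C$ may change from line to line. In Sections~\ref{sec:sub} and~\ref{sec:depth} they may depend on the fixed parameters.

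For a molecule $X$, let $N_X(t)=\#\{j:r_j\le t\}$ and
$$
\Lambda_X(r)=\int_r^1\sqrt{N_X(t)}\,\frac{\dd t}t,\qquad
\En(X)=\sum_j\sqrt j\,\log\frac1{r_j}=\int_0^1\sum_{j\le N_X(t)}\sqrt j\;\frac{\dd t}t .
$$
Let $Z$ be a molecule with $k$ atoms, disjoint from $X$. Since $\sqrt N\le\sqrt{N+i}\le\sqrt N+\sqrt k$ for $0\le i\le k$, we have
\begin{gather}
0\le\Lambda_{X\cup Z}(r)-\Lambda_X(r)\le2\sqrt k\log n,\label{dL}\\
0\le\En(X\cup Z)-\En(X)-\sum_{z\in Z}\Lambda_X(|z|)\le2k^{3/2}\log n.\label{dE}
\end{gather}

\subsection{Harmonic functions and determinants}

Let $(Y_\alpha)_{\alpha\ge1}$ be a real orthonormal basis of spherical harmonics, ordered by degree. The degree of $Y_\alpha$ is $\ell_\alpha=\lceil\sqrt\alpha\,\rceil-1$. We recall that
\begin{equation}\label{exp}
\sum_{\ell_\alpha=\ell}Y_\alpha(\theta)^2=2\ell+1,\qquad
\gamma_{r\theta}=\sum_\alpha\frac{r^{\ell_\alpha}Y_\alpha(\theta)}{2\ell_\alpha+1}\,Y_\alpha .
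\end{equation}
Let $\Pol_\ell$ be the span of the harmonics of degree at most $\ell$. Its dimension is $(\ell+1)^2$, and $\|p\|_\infty\le(\ell+1)\|p\|$ for $p\in\Pol_\ell$.

If $g\in\Lr^2(\sigma)$ has components $g^{(\ell)}$ of degree $\ell$, the function
\begin{equation}\label{ug}
u_g(r\theta)=\langle g,\gamma_{r\theta}\rangle=\sum_{\ell\ge0}\frac{r^\ell g^{(\ell)}(\theta)}{2\ell+1}
\end{equation}
is harmonic in the unit ball. Given $0<r<1$, each $p\in\Pol_\ell$ can be written in a unique way as
\begin{equation}\label{lift}
p=u_g(r\,\cdot),\qquad g\in\Pol_\ell,\qquad\text{and then}\quad\|g\|\le(2\ell+1)r^{-\ell}\|p\|.
\end{equation}
We fix $L=\lceil2\sqrt n\,\rceil$. If $X$ has at most $n$ atoms, then $\Lambda_X(r)\le\sqrt n\log(1/r)$. Hence, for $r\in I_n$ and $\|g\|\le1$,
\begin{equation}\label{tail}
\sum_{\ell>L}\frac{r^\ell|g^{(\ell)}(\theta)|}{2\ell+1}\le n^2r^L\le n^2e^{-\Lambda_X(r)} .
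\end{equation}

The central object of the proof is
\begin{align*}
\psi_X(x)&=-\log\operatorname{dist}\big(\gamma_x,\operatorname{span}\{\gamma_z:z\in X\}\big)\\
&=-\log\max\{|u_g(x)|:\ \|g\|\le1,\ u_g=0\text{ on }X\}.
\end{align*}
It increases with the set $X$, and $\log\kappa_j=\psi_{X\setminus\{x_j\}}(x_j)$. If we put $D(X)=-\frac12\log\det(\langle\gamma_{x_i},\gamma_{x_j}\rangle)_{i,j}$, Gram--Schmidt orthogonalization gives
\begin{equation}\label{chain}
D(X\cup\{x\})=D(X)+\psi_X(x).
\end{equation}
We define $\psi^*_X$ and $D^*(X)$ in the same way, with each $\gamma_x$ replaced by its projection on $\Pol_L$. This amounts to restricting the above maximum to $g\in\Pol_L$. These quantities may be infinite. They also satisfy~\eqref{chain}, the function $\psi^*_X$ increases with $X$, and we have $\psi_X\le\psi_X^*$ and $D\le D^*$.

\section{The full least-squares problem}

The aim of this section is the following result. Note that $22/45<0.49$.

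\begin{theorem}\label{main}
Let $X$ be a random molecule with at most $n$ atoms, and let $\lambda_1\le\lambda_2\le\cdots$ be the singular values of $V$. With overwhelming probability, for all $j$,
\begin{align}
\log\kappa_j&=\int_{r_j}^1\sqrt{N_X(t)}\,\frac{\dd t}t+O^*(n^{22/45}),\label{law}\\
\log\frac1{\lambda_j}&=\int_{r_j}^1\sqrt{N_X(t)-j}\;\frac{\dd t}t+O^*(n^{22/45}).\label{sv}
\end{align}
\end{theorem}

\subsection{Preliminary results}

For each $\rho\in(0,1]$, we fix a covering $\mathcal Q_\rho$ of $S$ by at most $C\rho^{-2}$ caps of geodesic radius $\rho$. The next lemma is derived in Appendix~\ref{app:remez} from the classical inequalities of Remez and Cartan.

\begin{lemma}\label{remez}
\textup{(a)} If $p\in\Pol_L$ and $\sigma(|p|>1)\le\eta\le c$, then $\|p\|_\infty\le e^{CL\sqrt\eta}$.

\noindent\textup{(b)} Let $\mathcal F\subset\Pol_L$ consist of functions bounded by $1$ in absolute value. Assume that each cap of $\mathcal Q_\rho$ contains a point at which some $p\in\mathcal F$ satisfies $|p|\ge e^{-A}$. Then, for $s\ge1$,
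$$
\sigma\Big(\sup_{p\in\mathcal F}|p|<e^{-C(1+A+L\rho)s}\Big)\le Ce^{-s}.
$$
\end{lemma}

There are many harmonic polynomials of degree slightly above $\sqrt N$ that vanish on $N$ given atoms. A priori they could all be exponentially small on most of a sphere, as is the case for $\operatorname{Re}(x+iy)^\ell$. For a random molecule, symmetry and concentration rule this out.

\begin{lemma}\label{one}
Let $X$ be a random molecule with $N\le2n$ atoms, let $r\in I_n$, and let $\theta$ have law $\sigma$ and be independent of $X$. Then w.o.p.
$$\psi^*_X(r\theta)\le\sqrt N\log(1/r)+O^*(n^{1/3}).$$
\end{lemma}

\begin{Proof}
For $N=0$, take $g=1$. Otherwise, let $\ell=\lceil\sqrt N+n^{1/3}\rceil\le L$ and
$$
W=\{u_g(r\,\cdot):\ g\in\Pol_\ell,\ u_g=0\text{ on }X\}\subset\Pol_\ell .
$$
We have $\dim W\ge(\ell+1)^2-N\ge2\sqrt N\,n^{1/3}$. Let $K$ be the sum of the squares of an orthonormal basis of $W$, so that $K(\omega)=\max\{p(\omega)^2:p\in W,\ \|p\|\le1\}$. The law of $X$ is invariant under rotations. Therefore $\E K(\omega)$ does not depend on $\omega\in S$, and it equals $\E\dim W$.

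Let $\rho=n^{-1/6}\log n$, $Q\in\mathcal Q_\rho$ and $J=\int_QK\,\dd\sigma$. Then $\E J\ge2\sigma(Q)\sqrt N\,n^{1/3}$. Deleting an atom adds at most one vector to the orthonormal basis, and so increases $J$ by a number in $[0,1]$. Hence changing one direction changes $J$ by at most $1$. McDiarmid's inequality~\cite{McD} gives $\mathbb P(J\le\E J-t)\le e^{-2t^2/N}$, and thus
$$
\mathbb P\big(J\le\tfrac12\E J\big)\le\exp\big(-2\sigma(Q)^2n^{2/3}\big)\le e^{-c\log^4n}.
$$
So, w.o.p., each cap of $\mathcal Q_\rho$ contains a point where $K\ge1$.

We apply Lemma~\ref{remez}(b) to $\mathcal F=\{p/(\ell+1):p\in W,\ \|p\|\le1\}$, with $A=\log(\ell+1)$ and $s=\log^2n$. Since $L\rho=O^*(n^{1/3})$, there is w.o.p.\ a function $p\in W$ with $\|p\|\le1$ and $\log|p(\theta)|\ge-O^*(n^{1/3})$. The result follows from~\eqref{lift}.
\end{Proof}

\subsection{The Gram determinant}

\begin{proposition}\label{det}
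\textup{(a)} Every molecule with at most $2n$ atoms satisfies
$$D(X)\ge\En(X)-Cn\log n.$$
\textup{(b)} A random molecule with at most $2n$ atoms satisfies w.o.p.
$$D(X)\le D^*(X)\le\En(X)+O^*(n^{4/3}).$$
\end{proposition}

\begin{Proof}
(a) Let $N$ be the number of atoms and $a_j=\log(1/r_j)\ge n^{-2}$. By~\eqref{exp},
$$|\langle\gamma_{x_j},Y_\alpha\rangle|\le r_j^{\ell_\alpha}\le n^2e^{-a_j\sqrt\alpha}.$$
We use the Cauchy--Binet formula, bound the $\ell^2$ norm of the family of minors by its $\ell^1$ norm, and expand each minor. This gives
$$
e^{-D(X)}\le n^{2N}\sum_{\alpha_1,\dots,\alpha_N\text{ distinct}}\exp\Big(-\sum_ja_j\sqrt{\alpha_j}\Big).
$$
The sequence $(a_j)$ is nonincreasing, so the rearrangement inequality yields $\sum_ja_j\sqrt{\alpha_j}\ge\En(X)$. It follows that
$$\sum_ja_j\sqrt{\alpha_j}\ge(1-n^{-1})\En(X)+n^{-3}\sum_j\sqrt{\alpha_j}.$$
We conclude with $\sum_\alpha e^{-\sqrt\alpha/n^3}\le2n^6$ and $\En(X)/n\le C\sqrt n\log n$.

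(b) We add the atoms in the order $x_1,x_2,\dots$, and use~\eqref{chain} for $D^*$ together with Lemma~\ref{one} at each step.
\end{Proof}

Thus, for prescribed radii, independent directions maximize the logarithm of the Gram determinant up to $O^*(n^{4/3})$. In the rest of this section, $\Delta=O^*(n^{4/3})$ denotes a deterministic bound for the sum of the two error terms in Proposition~\ref{det}, and
$$k=\lceil n^{14/15}\rceil.$$

\subsection{An inequality of Jensen type}

By Jensen's formula, the circular mean of $\log|u|$ for a holomorphic function $u$ grows by $\int N(t)\,\dd t/t$, where $N$ counts the zeros. For harmonic functions in $\R^3$ that vanish on a random molecule, the forced growth is $\int\sqrt{N(t)}\,\dd t/t$.

\begin{proposition}\label{jensen}
Let $X$ be a random molecule with at most $n$ atoms. With overwhelming probability, for all $x$ with $|x|\in I_n$,
$$\psi_X(x)\ge\Lambda_X(|x|)-O^*(n^{7/15}).$$
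Equivalently, $|u_g(x)|\le\|g\|\exp\big(-\Lambda_X(|x|)+O^*(n^{7/15})\big)$ whenever $u_g$ vanishes on $X$.
\end{proposition}

\begin{Proof}
Let $\eta=n^{-1/15}$ and $T=4\Delta/(\eta k)$. The three numbers $T$, $L\sqrt\eta$ and $\sqrt k\log n$ are $O^*(n^{7/15})$. We cut the list $x_1,x_2,\dots$ into consecutive blocks of $k$ atoms, leaving fewer than $k$ atoms at the end.

\emph{Step 1: a good sphere in each block.} Let $\{z_1,\dots,z_k\}$ be a block, let $X_0$ be its complement in $X$, and put $X_i=X_0\cup\{z_1,\dots,z_i\}$. Define
$$
B_i=\{\theta\in S:\ \psi_{X_{i-1}}(|z_i|\theta)<\Lambda_{X_0}(|z_i|)-T\},\qquad
Z=\{z_i:\ z_i/|z_i|\in B_i\}.
$$
We add the points of $Z$ to $X_0$ in increasing order of index. By~\eqref{chain} and the monotonicity of $\psi$,
$$
D(X_0\cup Z)-D(X_0)\le\sum_{z_i\in Z}\psi_{X_{i-1}}(z_i)\le\sum_{z\in Z}\Lambda_{X_0}(|z|)-T\,\#Z .
$$
Proposition~\ref{det}(a) is deterministic, so it applies to $X_0\cup Z$, while Proposition~\ref{det}(b) applies to $X_0$. With~\eqref{dE}, they show that the left-hand side is w.o.p.\ at least $\sum_{z\in Z}\Lambda_{X_0}(|z|)-\Delta$. Hence $\#Z\le\eta k/4$ w.o.p.

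Conditionally on $X_{i-1}$, the event $\{z_i\in Z\}$ has probability $\sigma(B_i)$. Successive conditioning therefore gives
$$\E\exp\Big((1-e^{-1})\sum_{i}\sigma(B_i)-\#Z\Big)\le1.$$
By Markov's inequality, the probability that $\#Z\le\eta k/4$ while $\sigma(B_i)>\eta$ for all $i$ is at most $e^{-\eta k/4}$. So, w.o.p., each block contains an index $i$ with $\sigma(B_i)\le\eta$. We choose one such index in each block, and call $|z_i|$ a \emph{selected radius}. The rest of the proof is deterministic.

\emph{Step 2: the bound at the selected radii.} Let $\|g\|\le1$, $g\neq0$, and $u_g=0$ on $X$. Let $r=|z_i|$ be a selected radius. Since $u_g$ vanishes on $X_{i-1}$, we have $|u_g(r\theta)|\le e^{-\Lambda_{X_0}(r)+T}$ for $\theta\notin B_i$. By~\eqref{dL} and~\eqref{tail}, the projection of $u_g(r\,\cdot)$ on $\Pol_L$ is bounded outside $B_i$ by $\exp(-\Lambda_X(r)+O^*(n^{7/15}))$. Lemma~\ref{remez}(a) extends this bound to $S$. Setting $M(r)=\|u_g(r\,\cdot)\|$ and using~\eqref{tail} again, we obtain
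\begin{equation}\label{M}
\log M(r)\le-\Lambda_X(r)+O^*(n^{7/15}).
\end{equation}

\emph{Step 3: the other radii.} By~\eqref{ug}, $M(r)^2=\sum_\ell r^{2\ell}\|g^{(\ell)}\|^2/(2\ell+1)^2$. Hence $\log M$ is a nondecreasing convex function of $\log r$, and~\eqref{M} also holds at $r=1$. We count $1$ among the selected radii.

Strictly between two consecutive selected radii, $N_X$ varies by at most $2k$. On such an interval, $\Lambda_X$ is thus within $2\sqrt{2k}\log n$ of an affine function of $\log r$, and~\eqref{M} follows by convexity. Below the smallest selected radius we have $N_X<k$, and~\eqref{M} follows by monotonicity. Therefore~\eqref{M} holds on all of $I_n$. Finally, \eqref{tail} gives $|u_g(r\theta)|\le(L+1)M(r)+n^2e^{-\Lambda_X(r)}$.
\end{Proof}

We now show that this inequality is nearly an equality at a random point.

\begin{proposition}\label{upper}
Let $X$ be a random molecule with at most $n$ atoms, let $r\in I_n$, and let $\theta$ have law $\sigma$ and be independent of $X$. Then w.o.p.
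$$\psi_X(r\theta)\le\psi^*_X(r\theta)\le\Lambda_X(r)+O^*(n^{22/45}).$$
\end{proposition}

\begin{Proof}
Let $Z=\{z_1,\dots,z_k\}$ consist of auxiliary independent points, uniform on the sphere of radius $r$. By monotonicity, \eqref{chain}, Proposition~\ref{det} and~\eqref{dE}, we have w.o.p.
$$
\sum_{i=1}^k\psi^*_X(z_i)\le D^*(X\cup Z)-D^*(X)\le k\Lambda_X(r)+2k^{3/2}\log n+\Delta .
$$
Let $H=O^*(n^{7/15})$ bound the error in Proposition~\ref{jensen}. The numbers $e_i=\psi^*_X(z_i)-\Lambda_X(r)+H$ are then w.o.p.\ nonnegative, and their average is $O^*(n^{7/15})$.

Take $\rho=n^{-1/90}$. By Chernoff's inequality, each cap of $\mathcal Q_\rho$ contains w.o.p.\ at least $ck\rho^2$ of the points $z_i/r$. It therefore contains one for which $e_i\le A$, where $A=O^*(n^{7/15}\rho^{-2})=O^*(n^{22/45})$. This means that the family
$$
\mathcal F=\{e^{\Lambda_X(r)-H}u_g(r\,\cdot):\ g\in\Pol_L,\ \|g\|\le1,\ u_g=0\text{ on }X\},
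$$
which depends only on $X$, satisfies w.o.p.\ the assumptions of Lemma~\ref{remez}(b). Since $L\rho=O^*(n^{22/45})$, that lemma with $s=\log^2n$ gives the result.
\end{Proof}

\subsection{Amplification factors and singular values}

\begin{Proof}[Proof of Theorem~\ref{main}]
For each $j$, we apply Propositions~\ref{jensen} and~\ref{upper} to $X\setminus\{x_j\}$ at the point $x_j$. Together with~\eqref{dL}, they give~\eqref{law}.

Let $X'=\{x_i:i>j\}$, and let $T_j$ be the integral in~\eqref{sv}. Then $\Lambda_{X'}(r)\le T_j$ for all $r$, with equality for $r\le r_j$. By Proposition~\ref{jensen}, each $\gamma_{x_i}$ with $i\le j$ is within $\exp(-T_j+O^*(n^{7/15}))$ of the span of $\{\gamma_z:z\in X'\}$. So $V$ is within $\sqrt n$ times this distance of an operator of rank at most $\#X'$, which gives the upper bound on $\lambda_j$.

Conversely, \eqref{kappa}, \eqref{dL} and~\eqref{law} for the molecule $X'\cup\{x_j\}$ show that
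$$\|Vq\|\ge|q|\exp\big(-T_j-O^*(n^{22/45})\big)$$
for all $q$ supported on $\{i\ge j\}$. The min-max principle gives the lower bound on $\lambda_j$.
\end{Proof}

The next sections use the following stable form of Proposition~\ref{jensen}.

\begin{corollary}\label{stab}
Let $r\in I_n$, and let $X$ be a nonempty random molecule with at most $n$ atoms, all of radius at least $r$. With overwhelming probability, for all $g\in\Lr^2(\sigma)$,
$$
\max_{|x|\le r}|u_g(x)|\le e^{n^{0.49}}\Big(\max_j|u_g(x_j)|+e^{-\Lambda_X(r)}\|g\|\Big).
$$
\end{corollary}

\begin{Proof}
By the maximum principle, we may assume that $|x|=r$. Write $g=\tilde g+\sum_ju_g(x_j)g_j$, where $\tilde g$ is the projection of $g$ on the orthogonal complement of the $\gamma_{x_j}$. The function $u_{\tilde g}$ vanishes on $X$, so Proposition~\ref{jensen} bounds it. The function $u_{g_j}$ vanishes on $X\setminus\{x_j\}$. The same proposition and~\eqref{law} give
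$$\log|u_{g_j}(x)|\le\Lambda_X(r_j)-\Lambda_X(r)+O^*(n^{22/45}).$$
It remains to note that $\Lambda_X(r_j)\le\Lambda_X(r)$.
\end{Proof}

\section{Random subsystems}\label{sec:sub}

We turn to the algorithm of~\cite{CCF}. Let $y_1,\dots,y_m$ be independent points with law $\sigma$, independent of the molecule, and let $\Gamma_{ij}=\gamma_{x_j}(y_i)$. For $m\ge n$ this matrix is almost surely injective, because the $\gamma_{x_j}$ are analytic and linearly independent. We assume that the data are $F=\Gamma q+\delta\xi$, where $q\in\R^n$, $\delta>0$, and $\xi$ is an independent standard Gaussian vector. One experiment returns $\beta=(\Gamma^T\Gamma)^{-1}\Gamma^TF$.

\begin{theorem}\label{sub}
Fix $\varrho<1$, $\varepsilon>0$ and $C_0>1+\varepsilon$. Let $X$ be a random molecule with $n$ atoms, all of radius at most $\varrho$. If $(1+\varepsilon)n\le m\le C_0n$, then w.o.p., for all $j$,
$$
\Lambda_X(r_j)-Cn^{0.49}\le\log\frac{|\beta_j-q_j|}\delta\le\Lambda_X(r_j)+Cn^{0.49}.
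$$
The lower bound holds for all $n\le m\le C_0n$.
\end{theorem}

\begin{Proof}
Conditionally on $\Gamma$, the variable $(\beta_j-q_j)/\delta$ is a centered Gaussian with standard deviation $\hat\kappa_j=\sup_{a\neq0}|a_j|/|\Gamma a|$. The logarithm of the absolute value of a standard Gaussian is $O^*(1)$ w.o.p. It is therefore enough to compare $\hat\kappa_j$ with $\kappa_j$.

Let $\ell=\lceil(1+\varepsilon)^{1/4}\sqrt n\,\rceil$. For $a\in\R^n$, let $v=Va$ and let $p$ be the projection of $v$ on $\Pol_\ell$. By Theorem~\ref{main}, we have w.o.p.
$$|a_j|\le\kappa_j\|v\|\le r_j^{-\sqrt n}e^{n^{0.49}}\|v\|$$
for all $a$ and $j$. By~\eqref{exp}, the component of degree $i$ of $\gamma_{x_j}$ is bounded by $r_j^i$. Hence
\begin{equation}\label{band}
\|v-p\|_\infty\le\frac{n\,e^{n^{0.49}}\varrho^{\ell-\sqrt n}}{1-\varrho}\,\|v\|\le e^{-c\sqrt n}\|v\| .
\end{equation}
In particular $|\Gamma a|\le\sqrt m\,(\ell+2)\|v\|$ for any choice of the $y_i$. So $\hat\kappa_j\ge c\kappa_j/n$, which proves the lower bound.

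Assume now that $m\ge(1+\varepsilon)n$. The points $y_i/2$ form a random molecule, whose function $\Lambda$ equals $\sqrt m\log2$ at $r=1/2$. We apply Corollary~\ref{stab} to it, with $m$ in place of $n$. By~\eqref{lift}, w.o.p.\ every $p\in\Pol_\ell$ satisfies
$$
\|p\|\le e^{m^{0.49}}\Big(\max_i|p(y_i)|+(2\ell+1)2^{\ell-\sqrt m}\|p\|\Big).
$$
Since $\sqrt m-\ell\ge c\sqrt n$, the last term can be absorbed in the left-hand side. Combining this with~\eqref{band}, we get $\|Va\|\le Ce^{m^{0.49}}|\Gamma a|$ for all $a$. Thus $\hat\kappa_j\le Ce^{m^{0.49}}\kappa_j$.
\end{Proof}

In this model, the spread of $\beta_j$ therefore measures the indeterminacy of the $j$-th charge in the full problem, to leading exponential order. This is the diagnostic use for which the SADM was designed. The bound $\hat\kappa_j\ge c\kappa_j/n$ also shows that at least $\exp(2\Lambda_X(r_j)-Cn^{0.49})$ independent experiments must be averaged to bring the standard deviation of this charge down to $\delta$.

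\section{The critical depth}\label{sec:depth}

\subsection{Uniformly filled balls}

Fix $\varrho\in(0,1]$, and let the $n$ atoms be independent with the uniform law $\nu$ on the concentric ball of radius $\varrho$. Put $F_\varrho(t)=\min(t/\varrho,1)^3$. With probability tending to $1$, all the radii lie in $I_n$ and $\sup_t|N_X(t)-nF_\varrho(t)|\le\sqrt n\log n$. Conditionally on such radii, $X$ is a random molecule. The set $X^b$ of atoms of radius larger than $b$ then satisfies
\begin{equation}\label{macro}
\Lambda_{X^b}(r)=\sqrt n\int_{\max(r,b)}^1\sqrt{F_\varrho(t)-F_\varrho(b)}\;\frac{\dd t}t+O^*(n^{1/4}),\qquad r\in I_n .
\end{equation}
Taking $b=0$, we obtain~\eqref{ball}. Similarly, \eqref{sv} shows that the condition number of $V$ is $\exp\big((\frac23+\log\frac1\varrho+o(1))\sqrt n\big)$ in probability. The order of magnitude does not depend on the spherical symmetry.

\begin{corollary}
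Let the $n$ atoms be independent, with a fixed bounded density on the unit ball. With probability tending to $1$,
$$c\sqrt n\le\max_j\log\kappa_j\le C\sqrt n.$$
\end{corollary}

\begin{Proof}
With probability tending to $1$, the radii lie in $I_n$ and half of them are below a constant smaller than $1$, so that $\En(X)\ge cn^{3/2}$. By~\eqref{chain} and monotonicity, $\sum_j\log\kappa_j\ge D(X)$. Proposition~\ref{det}(a) then gives the lower bound. Rejection sampling realizes $X$, with probability tending to $1$, as a subset of $\lceil Cn\rceil$ independent uniform points of the unit ball. Adding atoms increases each $\kappa_j$, so~\eqref{ball} gives the upper bound.
\end{Proof}

\subsection{Bounded charges}

Physical charges are bounded, and restrained fits such as~\cite{RESP} exploit this information. To measure what it can achieve at an accuracy $\delta$, we define
$$
\omega_j(\delta)=\max\{|q_j|:\ \max_i|q_i|\le1,\ \|Vq\|\le\delta\}.
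$$
Two vectors of $[-1,1]^n$ that fit the same data within $\delta$ differ by at most $2\omega_j(\delta)$ in their $j$-th coordinate. If $\omega_j(\delta)=1$, there are two such vectors $\pm q$, both fitting the zero potential, that give the $j$-th atom the charges $+1$ and $-1$.

The function
$$
\tau(r)=\int_r^1\sqrt{F_\varrho(t)-F_\varrho(r)}\;\frac{\dd t}t,\qquad0\le r\le\varrho,
$$
is continuous and decreases strictly from $\frac23+\log\frac1\varrho$ to $0$.

\begin{theorem}\label{depth}
Let the atoms be independent and uniform in the concentric ball of radius $\varrho\in(0,1]$. Fix $0<s<\tau(0)$, let $\delta=e^{-s\sqrt n}$, and define $r_*$ by $\tau(r_*)=s$. For each $\varepsilon>0$ there is $c>0$ such that, with probability tending to $1$,
\begin{description}
\item[\textmd{(a)}] $\omega_j(\delta)\le e^{-c\sqrt n}$ for all atoms with $r_j\ge r_*+\varepsilon$;
\item[\textmd{(b)}] $\omega_j(\delta)=1$ for all atoms with $r_j\le r_*-\varepsilon$.
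\end{description}
\end{theorem}

To reach the exact value $1$ in (b), we must remove the factor $e^{n^{0.49}}$ of Corollary~\ref{stab}. This is the role of the following lemma, proved in Appendix~\ref{app:screen}.

\begin{lemma}\label{screen}
Fix $b>0$ and let $M=\lceil n^{0.495}\rceil$. For atoms as in Theorem~\ref{depth}, the following holds w.o.p. For all $j$ with $r_j\le\varrho-b$ and all harmonic polynomials $h$ of degree at most $M$,
$$|h(x_j)|\le\frac12\sum_{i\ne j,\ |x_i-x_j|\le b}|h(x_i)|.$$
\end{lemma}

\begin{Proof}[Proof of Theorem~\ref{depth}]
(a) Let $X'=X^{r_*}$ and $r_j\ge r_*+\varepsilon$. By~\eqref{macro}, there is $c>0$ such that $\Lambda_{X'}(r_j)\le(s-3c)\sqrt n$, whereas $\Lambda_{X'}(r)=(s+o(1))\sqrt n$ for $r\le r_*$. Theorem~\ref{main} for $X'$ provides $g$ with
$$\|g\|\le e^{(s-2c)\sqrt n},\qquad u_g(x_j)=1,\qquad u_g=0\text{ on }X'\setminus\{x_j\}.$$
By Proposition~\ref{jensen} for $X'\setminus\{x_j\}$, we have $|u_g(x_i)|\le e^{-(2c-o(1))\sqrt n}$ for all $x_i\notin X'$. The claim follows from the identity
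$$q_j=\langle g,Vq\rangle-\sum_{x_i\notin X'}q_iu_g(x_i).$$

(b) We may assume that $\varepsilon<r_*$. Let $r=r_*-\varepsilon/2$, so that $\tau(r)>s$. By~\eqref{macro} and Corollary~\ref{stab} for $X^r$, every $g$ satisfies
$$
U:=\max_{|x|\le r}|u_g(x)|\le e^{n^{0.49}}\Big(\max_{z\in X^r}|u_g(z)|+\delta\|g\|\Big).
$$
Let $r_j\le r_*-\varepsilon$ and $b=\varepsilon/8$. The harmonic function $u_g$ is bounded by $U$ on the ball of radius $4b$ around $x_j$. The term of degree $\ell$ in its Taylor series at $x_j$ is harmonic, and is bounded by $\sqrt{2\ell+1}\,4^{-\ell}U$ on the ball of radius $b$. On that ball, the Taylor polynomial of degree $M$ thus approximates $u_g$ within $C2^{-M}U$. Lemma~\ref{screen} gives
$$
|u_g(x_j)|\le\frac12\sum_{i\ne j}|u_g(x_i)|+Cn2^{-M}U\le\sum_{i\ne j}|u_g(x_i)|+\delta\|g\|,
$$
because $Cn2^{-M}e^{n^{0.49}}\le1/2$ and $x_j\notin X^r$.

As a function of $g$, the right-hand side is the support function of the closed convex set
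$$\Big\{\sum_{i\ne j}q_i\gamma_{x_i}+v:\ |q_i|\le1,\ \|v\|\le\delta\Big\}.$$
By the Hahn--Banach theorem, $\gamma_{x_j}$ belongs to this set. This means that $\omega_j(\delta)=1$.
\end{Proof}

For $\varrho=1$, we have $\tau(1-h)\sim\frac2{\sqrt3}h^{3/2}$ as $h\to0$. If we let $n\to\infty$ and then $s\to0$, the thickness of the layer of determined charges is therefore equivalent to
$$
d^{-1/3}\Big(\frac{3\log(1/\delta)}{4\sqrt\pi}\Big)^{2/3},
$$
where $d=3n/(4\pi)$ is the number of atoms per unit volume.

\section{Conclusion}

For random spherical molecules, the loss of accuracy on each charge is governed by the integral of $\sqrt{N(t)}/t$ from the atom to the grid. Integrals of the same kind give the singular values, the spread of the solutions of oversampled random subsystems, and the depth below which bounded charges cannot be recovered.

The model ignores excluded volume and assumes a spherical grid. The results are asymptotic, and the error terms are too large to give numerical predictions for small molecules. We have not proved the upper bound of Theorem~\ref{sub} for $m-n=o(n)$, nor found the sharp constant without spherical symmetry. On the latter point, note that $\varphi(x)=\Lambda_X(|x|)$ vanishes on $S$ and solves $-\operatorname{div}(|\nabla\varphi|\nabla\varphi)=4\pi\mu$, where $\mu$ is the rotational average of the counting measure of $X$. It would be interesting to know for which other shapes this $3$-Laplace equation describes the conditioning.

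\appendix

\section{Proof of Lemma~\ref{remez}}\label{app:remez}

Given $\theta_0\in S$, we label the great circles through $\theta_0$ by $\phi\in[0,\pi)$, and parametrize each of them by the arc length $t\in[-\pi,\pi)$ from $\theta_0$. Then $\dd\sigma=|\sin t|\,\dd t\,\dd\phi/(4\pi)$. On each circle, $p\in\Pol_L$ restricts to a trigonometric polynomial $P$ of degree at most $L$.

(a) The trigonometric Remez inequality~\cite[Theorem~5.1.2]{BE} states that if $|P|\le1$ outside a set of length $l\le\pi/2$, then $|P|\le e^{4Ll}$ everywhere. Let $|p|$ be maximal at $\theta_0$. On some great circle through $\theta_0$ we have $\int_{|P|>1}|\sin t|\,\dd t\le4\eta$. Splitting according to whether $|\sin t|\le\sqrt\eta$, we see that $\{|P|>1\}$ has length at most $C\sqrt\eta$. The claim follows.

(b) We use Cartan's estimate in the form of~\cite[Chapter~I, Theorem~11]{Le}. Let $G$ be holomorphic for $|t|\le2eR$, with $G(0)=1$ and $|G|\le B$, and let $0<\eta\le1$. Then
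$$\log|G(t)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log B$$
for $|t|\le R$, outside discs whose radii sum to at most $4\eta R$.

In a cap $Q\in\mathcal Q_\rho$, choose $\theta_0$ and $p\in\mathcal F$ with $|p(\theta_0)|\ge e^{-A}$. On each great circle through $\theta_0$, we have $|P(t)|\le e^{L|\operatorname{Im}t|}$ for complex $t$. We take $G=P/P(0)$, $R=2\rho$, $\log B=A+4eL\rho$ and $\eta=e^{-s}$. Then $\log|P|\ge-C(1+A+L\rho)s$ on $[-2\rho,2\rho]$, outside a set of length at most $16\rho e^{-s}$. Integrating over $\phi$, we find that the exceptional set in $Q$ has measure at most $C\rho^2e^{-s}$. It remains to sum over the caps.

\section{Proof of Lemma~\ref{screen}}\label{app:screen}

The argument is a weighted form of the stability estimate of {\sc Cohen}, {\sc Davenport} and {\sc Leviatan}~\cite{CDL}. Here we number the atoms in the order in which they are drawn. We condition on an atom $x_j$ with $|x_j|\le\varrho-b$, and move the origin to $x_j$. The other $n-1$ atoms are independent with law $\nu$.

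Put $\zeta=|x|^2/b^2$ and $w(x)=(1-\zeta)_+^M$. The functions $\zeta^{\ell_\alpha/2}Y_\alpha(x/|x|)$ with $\ell_\alpha\le M$ form a basis of the harmonic polynomials of degree at most $M$, and they are orthogonal in $\Lr^2(w\,\dd\nu)$. With $c_0=\frac32(b/\varrho)^3$, the squared norm of such a function of degree $\ell$ is
$$
c_0\int_0^1\zeta^{\ell+1/2}(1-\zeta)^M\dd\zeta\ge c_0\frac{(\ell+1)!\,M!}{(\ell+M+2)!}.
$$
Let $e(x)\in\R^{(M+1)^2}$ be the vector of the normalized basis functions. By~\eqref{exp}, for $\zeta<1$,
\begin{align*}
w(x)|e(x)|^2&\le\frac2{c_0}(1-\zeta)^M\sum_{\ell\le M}\frac{(\ell+M+2)!}{\ell!\,M!}\,\zeta^\ell\\
&\le CM^2(1-\zeta)^M\sum_{\ell\ge0}\binom{\ell+M-1}{\ell}\zeta^\ell=CM^2 .
\end{align*}

The matrices $w(x_i)e(x_i)e(x_i)^T$, $i\ne j$, are thus independent and positive semidefinite, with mean the identity and norm at most $CM^2$. By the matrix Chernoff inequality~\cite[Theorem~1.1]{Tr}, the smallest eigenvalue of their sum is at least $(n-1)/2$, except with probability at most $(M+1)^2e^{-cn/M^2}$. Since $w(x_j)=1$, it follows w.o.p.\ that, for all $h$,
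$$
h(x_j)^2\le CM^2\int h^2w\,\dd\nu\le\frac{CM^2}{n}\sum_{i\ne j}w(x_i)h(x_i)^2 .
$$
We have $M^2/n\to0$ and $w\le1$, and $w$ vanishes at distances larger than $b$ from $x_j$. A union bound over $j$ completes the proof.

\end{document}
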